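# Extreme State Aggregation for All Horizons at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme state aggregation replaces an arbitrary history-based reinforcement learning problem by a surrogate MDP whose size is bounded independently of the problem. The aggregation is built for one discount factor, although the surrogate can be solved for any. We ask how many states are needed for all of these solutions to be near-optimal. For a fixed action set, accuracy $\varepsilon$ from a given start distribution, and all horizons up to $H$, the logarithm of the answer is $\varepsilon^{-1/2}\log H$, up to a factor $O(\log(H/\varepsilon))$. The map attaining this bound uses the agent's past mistakes to decide which discount factors to represent accurately. Some use of the past is unavoidable, even in Markov environments: there are finite MDPs for which aggregating raw states requires $\exp(\Omega(\sqrt{H/\log H}))$ states, while aggregating histories requires only $\exp(O(\log^3H))$.

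**Contents.** 1 Introduction · 2 Feature MDPs with Variable Discount · 3 Chords and Depth · 4 Aggregation for an Interval of Discount Factors · 5 Extreme Aggregation for All Horizons · 6 Lower Bound · 7 Raw States versus Histories · 8 Discussion · References · A List of Notation

## 1 Introduction

A reinforcement learning agent in a general environment $P$ faces a history that grows forever. To plan, it can compress histories into finitely many states by a map $\phi$ and treat the result as a Markov Decision Process (MDP). Hutter [Hut14] proved that this can succeed even when the compressed process is far from Markov. Moreover, the number of states can be bounded in terms of the accuracy $\varepsilon$, the discount factor $\gamma$ and the number of actions $A$ alone. Majeed and Hutter improved the bound to $O(A2^A\varepsilon^{-1}(1-\gamma)^{-2})$, and made it polylogarithmic in $A$ by binarizing actions [MH21a, MH21b]. Related value-based aggregations of MDPs are studied in [LWL06, AHL16].

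All these maps are built from the optimal values for one $\gamma$. This is the price of leaving the Markov property behind. An exact Markov aggregation [GDG03] serves every discount factor, but admits no uniform bound on its size. In the four-state non-Markov example of [Hut14], by contrast, even the rewards are tuned to $\gamma$. Yet the discount factor is often chosen after the model. It is used as a regularizer [JKSL15], and some agents learn many horizons on one representation [FGB+19]. So we ask:

> How many states does a single surrogate MDP need, if it is to solve the original problem for every horizon $1/(1-\gamma)\le H$?

We are not aware of earlier work on this question. Known tools give a first answer. Values are convex in $\gamma$, and covering convex functions [Bro76] to the precision required in [Hut14] takes $\exp(O(AH/\sqrt\varepsilon))$ states (Section 2).

Our main result reduces the dependence on the horizon from exponential to quasi-polynomial (Section 5), and we show that this is nearly optimal (Section 6). For loss measured from a given start distribution, the worst-case number of states $N$ satisfies
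$$
\Omega\Big(\frac{\ln A\,\ln H}{\sqrt\varepsilon}\Big)\ \le\ \ln N\ \le\ O\Big(\frac{A\ln H}{\sqrt\varepsilon}\,\ln\frac H\varepsilon\Big).
$$
If the loss must be small from every history, the upper bound holds with $\varepsilon$ in place of $\sqrt\varepsilon$.

After some lemmas on convexity (Section 3), we construct the map (Section 4). It divides the discount factors into intervals. In each interval it keeps a movable discount factor, the *cursor*, at which values are recorded accurately. The cursor advances whenever the agent takes an action that is bad at the cursor. An agent that follows the surrogate never drives the cursor past its own discount factor, and this limits its total loss.

Unlike the earlier maps, ours depends on past actions. Section 7 shows that maps of the current raw state need far more states. Section 8 lists what remains open, and Appendix A collects the notation. The results depend on each other as follows:
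$$
\begin{array}{c}\text{Theorem 1}\\ \text{Lemmas 2–4}\end{array}\to\text{Lemma 5}\to\text{Lemma 6}\to\text{Theorem 7}\to\text{Theorem 8}
$$
The lower bounds, Theorems 10 and 11, are proved independently.

## 2 Feature MDPs with Variable Discount

We use the framework of [Hut14], with the discount factor made explicit. Capital letters refer to the environment and small letters to the surrogate.

**Environment and values.** Observations, rewards and actions come from finite sets $\mathcal O$, $\mathcal R\subseteq[0,1]$ and $\mathcal A$, where $A:=|\mathcal A|\ge2$. Histories have the form $h=o_1r_1a_1\dots o_tr_t$. An environment is an arbitrary kernel $P(o'r'|ha)$. We write $h'=hao'r'$, and $\mathbb E_{ha}$ for expectation over $o'r'$.

For a discount factor $x\in[0,1)$, let $V_x^\Pi(h)$ be the expected discounted reward of policy $\Pi$ after $h$. The *optimal* values are written without a star:
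$$
Q_x(h,a)=\mathbb E_{ha}[r'+xV_x(h')],\qquad V_x(h)=\max_aQ_x(h,a).
$$

**The surrogate.** Let $\phi$ map histories onto a finite set $\mathcal S$. A dispersion probability $B(\cdot|sa)$ is any distribution on $\phi^{-1}(s)$. The surrogate MDP $p$ draws $\tilde h\sim B(\cdot|sa)$ and $o'r'\sim P(\cdot|\tilde ha)$, and returns $r'$ and $s'=\phi(\tilde hao'r')$. No discount factor enters this definition. The optimal values of $p$ at discount $x$ satisfy
$$
q_x(s,a)=\sum_{\tilde h}B(\tilde h|sa)\,\mathbb E_{\tilde ha}\big[r'+x\,v_x(\phi(h'))\big],\qquad v_x(s)=\max_aq_x(s,a).\tag{1}
$$
A map $\phi$ *refines* $\psi$ if $\psi(h)$ is a function of $\phi(h)$.

**Loss.** Let $\pi(s)\in\arg\max_aq_\gamma(s,a)$, and let $\tilde\Pi(h):=\pi(\phi(h))$ be the lifted policy. To compare horizons, we normalize its loss as in [MH21b]:
$$
L_\gamma(h):=(1-\gamma)\big(V_\gamma(h)-V_\gamma^{\tilde\Pi}(h)\big)\in[0,1].
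$$
Our upper bounds hold for every $B$ and every such $\pi$. The discount factors to be served are
$$
\Gamma:=[\tfrac12,\,1-\tfrac1H],\qquad H=2^m,\quad m\ge2.
$$

We need one result about a single discount factor.

**Theorem 1 ($\phi Q*$, [Hut14, Thm. 7]).** *Suppose $|Q_x(h,a)-Q_x(\tilde h,a)|\le\eta$ for all $a$ whenever $\phi(h)=\phi(\tilde h)$. Then for every $B$ and $h$,*
$$
|v_x(\phi(h))-V_x(h)|\le\frac{\eta}{1-x}\qquad\text{and}\qquad L_x(h)\le\frac{2\eta}{1-x}.
$$

**Lemma 2 (Convexity).** *As functions of $x\in[0,1)$, each of $V_x(h)$, $Q_x(h,a)$, $v_x(s)$ and $q_x(s,a)$ is convex. Its value lies in $[0,(1-x)^{-1}]$ and its right derivative in $[0,(1-x)^{-2}]$.*

**Proof.** Each is a supremum, over policies, of power series in $x$ with coefficients in $[0,1]$. Such series are convex, nondecreasing, bounded by $(1-x)^{-1}$, and $(1-\beta)^{-2}$-Lipschitz on every $[0,\beta]$. Suprema inherit these properties. ∎

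**A first bound.** The convex 1-Lipschitz functions $[0,1]\to[0,1]$ can be partitioned into $\exp(O(\theta^{-1/2}))$ sets of sup-norm diameter $\theta$ [Bro76]. On an *octave* $[1-2u,1-u]$, the function $x\mapsto uQ_x(h,a)$ is of this kind after rescaling $x$. Theorem 1 gives loss $\varepsilon$ if $\theta=\varepsilon u^2/2$. Combining all actions and octaves yields
$$
\ln|\mathcal S|=O(AH/\sqrt\varepsilon).\tag{2}
$$

## 3 Chords and Depth

In this section and the next we fix a closed interval $I$ of discount factors, of length $\ell>0$. Extend it by $\rho:=100\ell$ on both sides to an interval $[\alpha,\beta]$, and assume $0\le\alpha<\beta<1$. Put $T:=1/(1-\beta)$.

**Lemma 3 (Ratio).** *If $f$ is concave and nonnegative on $[\alpha,\beta]$, then for $x,y\in I$,*
$$
\big(1-|x-y|/\rho\big)f(x)\ \le\ f(y)\ \le\ \big(1+|x-y|/\rho\big)f(x).
$$

**Proof.** The point $x$ lies between $y$ and an endpoint $z\in\{\alpha,\beta\}$, and $|x-z|\ge\rho$. Concavity gives $f(x)\ge f(y)|x-z|/|y-z|$, which implies the upper bound. For the lower bound, exchange $x$ and $y$ and use $1/(1+t)\ge1-t$. ∎

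**Chord, depth and cost.** Let $C_x(h)$ be the affine function of $x$ that agrees with $V_x(h)$ at $\alpha$ and $\beta$. Define
$$
D_x(h):=C_x(h)-V_x(h),\qquad k_x(h,a):=C_x(h)-\mathbb E_{ha}[r'+xC_x(h')].
$$
The *depth* $D$ is the usual error in approximating a convex function by its chord [Rot92]. The *cost* $k$ is minus the reward shaped with potential $C$, in the sense of [NHR99]. For a convex function $F$, let $\omega_F(I):=F'(\beta)-F'(\alpha)$, using right derivatives. We write $\omega_h(I)$ when $F(x)=V_x(h)$.

**Lemma 4 ($D$-$k$ relation).** *For $x\in[\alpha,\beta]$:*

*(i) $D_x(h)$ and $k_x(h,a)$ are nonnegative and concave in $x$.*

*(ii) $D_x(h)\le51\ell\,\omega_h(I)\le51\ell T^2$.*

*(iii) $k_x(h,a)+x\,\mathbb E_{ha}D_x(h')=D_x(h)+V_x(h)-Q_x(h,a)$.*

*(iv) For every policy $\Pi$, the expected $x$-discounted sum of the costs $k_x$ after $h$ equals $C_x(h)-V_x^\Pi(h)$.*

**Proof.** (i) For $D$ this is Lemma 2. The chord $C_x(h')$ has nonnegative slope, so $xC_x(h')$ is convex and $k_x$ is concave. At $x\in\{\alpha,\beta\}$ we have $k_x=V_x-Q_x\ge0$.

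(ii) Let $b_1$ and $-b_2$ be the one-sided slopes of $D$ at $\alpha$ and $\beta$. Then $b_1+b_2\le\omega_h(I)\le T^2$, and
$$
D_x\le\min\{b_1(x-\alpha),\,b_2(\beta-x)\}\le\tfrac14(b_1+b_2)(\beta-\alpha).
$$
Now use $\beta-\alpha=201\ell$.

(iii) Both sides equal $C_x(h)-Q_x(h,a)$.

(iv) The terms involving $C$ telescope. ∎

## 4 Aggregation for an Interval of Discount Factors

Suppose $\phi$ records $Q_\alpha$ and $Q_\beta$ accurately. At an intermediate $\gamma$, the surrogate may still be wrong by about the depth. A greedy agent could lose that much at every step. We now construct a map under which it loses that much only once, up to a constant factor.

**The cursor.** Put
$$
\eta:=\ell^2T,\qquad\delta:=\eta T,\qquad M:=\lceil\ell^{-2}\rceil.
$$
The cursor travels back and forth across $I$, reflecting at the ends. It stops only on the grid of spacing $\ell/M$ that contains both ends. Its position and direction together take $2M$ values. Let $c(h)$ be its position at history $h$, and define
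$$
D(h):=D_{c(h)}(h),\qquad G(h,a):=V_{c(h)}(h)-Q_{c(h)}(h,a).
$$
We call $G$ the *gap*. On histories of length one, the cursor is at the right end of $I$. From $h$ to $h'=hao'r'$ it travels a distance $d(h,a)$, determined as follows.

- If $G(h,a)\le7\delta$, then $d=0$.
- Otherwise $d$ is the largest multiple of $\ell/M$ not exceeding $d^*:=\dfrac{\rho\,G(h,a)}{12\,(D(h)+G(h,a))}$.

Since $D+G=C-Q\le T$, in the second case $d^*\ge7\rho\delta/(12T)\ge\ell^3\ge\ell/M$. So rounding loses at most a factor of two. With $\xi:=d/\rho$, this gives
$$
\frac{G}{24(D+G)}\ \le\ \xi\ \le\ \frac{G}{12(D+G)}\qquad\text{if }G>7\delta.\tag{3}
$$

**The map $\phi_I$.** Let $\phi_I(h)$ consist of the cursor's position and direction, together with the integers
$$
\lfloor Q_x(h,a)/\eta\rfloor\qquad\text{for }x\in\{\alpha,\beta,c(h)\},\ a\in\mathcal A.
$$
Since $\ell<1/201$ and $A\ge2$, the number of its values is at most
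$$
2(\ell^{-2}+1)^{3A+1}\le\ell^{-8A}.\tag{4}
$$
For the rest of this section, $\phi$ is any finite refinement of $\phi_I$, and $B$ is arbitrary. Theorem 1 gives
$$
|v_x(\phi(h))-V_x(h)|\le\delta\qquad\text{for }x\in\{\alpha,\beta\}.\tag{5}
$$

Theorem 1 does not apply at the cursor. Once the cursor moves, the values at its old position are no longer recorded, and the resulting errors propagate backwards. However, the error caused by a move is smaller than the gap of the action that triggered it. So moves do not corrupt optimal values.

**Lemma 5 (Accuracy at the cursor).** *For all $h$ and $a$, with $s=\phi(h)$ and $c=c(h)$,*
$$
|v_c(s)-V_c(h)|\le\delta\qquad\text{and}\qquad q_c(s,a)\le V_c(h)-\tfrac56G(h,a)+\delta.
$$

**Proof.** *Upper bounds.* Let $E$ be the larger of $\delta$ and $\sup_h[v_{c(h)}(\phi(h))-V_{c(h)}(h)]$.

Take $\tilde h\in\phi^{-1}(s)$, so that $c(\tilde h)=c$. Consider a successor $h'$ of $\tilde h$ under $a$. Put $s'=\phi(h')$, $c'=c(h')$ and $\xi=d(\tilde h,a)/\rho$. Since $|c-c'|\le\rho\xi$, we can write $c=(1-\lambda)c'+\lambda z$ with $z\in\{\alpha,\beta\}$ and $0\le\lambda\le\xi$. Then
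$$
\begin{aligned}
v_c(s')&\overset{(a)}\le(1-\lambda)v_{c'}(s')+\lambda v_z(s')\\
&\overset{(b)}\le(1-\lambda)V_{c'}(h')+\lambda V_z(h')+E\\
&\overset{(c)}=C_c(h')-(1-\lambda)D_{c'}(h')+E\\
&\overset{(d)}\le V_c(h')+2\xi D_c(h')+E.
\end{aligned}
$$
Step (a) is convexity of the *surrogate's* value in the discount factor. Step (b) uses the definition of $E$ and (5). Step (c) holds because $C$ is affine and $D_z=0$. Step (d) uses Lemma 3, which gives $(1-\lambda)D_{c'}\ge(1-\xi)^2D_c$.

Lemma 4(i,iii) gives $c\,\mathbb E_{\tilde ha}D_c(h')\le D(\tilde h)+G(\tilde h,a)$. By (3), or trivially if $\xi=0$,
$$
\begin{aligned}
\mathbb E_{\tilde ha}[r'+c\,v_c(s')]&\le Q_c(\tilde h,a)+\tfrac16G(\tilde h,a)+\beta E\\
&=\tfrac56Q_c(\tilde h,a)+\tfrac16V_c(\tilde h)+\beta E.
\end{aligned}
$$
Replacing $\tilde h$ by $h$ changes the last line by at most $\eta$. Averaging over $B$ in (1) gives
$$
q_c(s,a)\le V_c(h)-\tfrac56G(h,a)+\eta+\beta E.
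$$
Maximizing over $a$ and $h$ shows $E\le\max\{\delta,\eta+\beta E\}$. Since $\eta+\beta\delta=\delta$, we get $E=\delta$, and both upper bounds follow.

*Lower bound.* Let $E'$ be the larger of $0$ and $\sup_h[V_{c(h)}(h)-v_{c(h)}(\phi(h))]$. Choose $a$ with $G(h,a)=0$. Every $\tilde h\in\phi^{-1}(s)$ has $G(\tilde h,a)\le2\eta\le7\delta$, so its cursor stays at $c$ under $a$. Hence (1) gives
$$
v_c(s)\ge q_c(s,a)\ge V_c(h)-\eta-\beta E'.
$$
Thus $E'\le\eta+\beta E'$, that is, $E'\le\delta$. ∎

The map does not know the agent's discount factor. Even so, the cursor cannot cross it.

**Lemma 6 (No overshoot).** *Let $\gamma\in I$, and let $a$ maximize $q_\gamma(\phi(h),\cdot)$. If $G(h,a)>7\delta$, then*
$$
d(h,a)\le|\gamma-c(h)|\qquad\text{and}\qquad G(h,a)\le26\,\xi D(h).
$$

**Proof.** Write $s,c,D,G$ for the quantities at $(h,a)$, and put $\zeta:=|\gamma-c|/\rho\le1/100$. Let $\hat C_x$ be the chord of $v_x(s)$ over $[\alpha,\beta]$. The two functions
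$$
\hat D_x:=\hat C_x-v_x(s),\qquad f(x):=\hat C_x-q_x(s,a)
$$
are concave and nonnegative, and they agree at $\gamma$. Applying Lemma 3 to each gives $f(c)\le(1+\zeta)^2\hat D_c$. By (5) and Lemma 5,
$$
|\hat D_c-D|\le2\delta.\tag{6}
$$
Using Lemma 5 again for the first inequality,
$$
\tfrac56G-2\delta\ \le\ v_c(s)-q_c(s,a)\ =\ f(c)-\hat D_c\ \le\ 3\zeta(D+2\delta).
$$
The terms in $\delta$ add up to at most $2.06\,\delta<G/3$. Therefore $G\le6\zeta D$, and in particular $D>0$.

The upper bound in (3) now gives $\xi\le\zeta/2$, which proves the first claim. The lower bound in (3) gives $G\le24\xi(D+G)\le24\cdot1.06\,\xi D$, which proves the second. ∎

**Theorem 7 ($\phi I*$).** *For every finite refinement $\phi$ of $\phi_I$, every $B$, every $\gamma\in I$, every $\gamma$-optimal policy $\pi$ of the surrogate, and every $h$,*
$$
V_\gamma(h)-V_\gamma^{\tilde\Pi}(h)\ \le\ 2D_\gamma(h)+120\,\ell^2T^3.
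$$
*The same bound holds for $|v_\gamma(\phi(h))-V_\gamma(h)|$.*

**Proof.** Let $R(h)$ be the distance the cursor must travel, in its current direction and with reflections, to first reach $\gamma$. Then $|\gamma-c(h)|\le R(h)\le2\ell$. Define the potential
$$
W(h):=w(h)D(h),\qquad w(h):=\exp(27R(h)/\rho)\in[1,2].
$$
For $a=\tilde\Pi(h)$ and $c=c(h)$, we claim that
$$
k_c(h,a)+c\,\mathbb E_{ha}W(h')\le W(h)+14\delta.\tag{7}
$$

If $G\le7\delta$, the cursor stays. By Lemma 4(i,iii), the left side is at most $w(h)(D+G)$, and (7) follows.

If $G>7\delta$, Lemma 6 gives $d\le R(h)$. Hence $R(h')=R(h)-d$ and $w(h')=w(h)e^{-27\xi}\ge1$. Then
$$
\begin{aligned}
k_c(h,a)+c\,\mathbb E_{ha}W(h')&\overset{(a)}\le w(h)e^{-27\xi}(1+\xi)\big[k_c(h,a)+c\,\mathbb E_{ha}D_c(h')\big]\\
&\overset{(b)}=w(h)e^{-27\xi}(1+\xi)(D+G)\\
&\overset{(c)}\le w(h)e^{-27\xi}(1+\xi)(1+26\xi)D\ \le\ W(h).
\end{aligned}
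$$
Step (a) uses $k_c\ge0$ and $D(h')\le(1+\xi)D_c(h')$, which is Lemma 3. Step (b) is Lemma 4(iii), and (c) is Lemma 6. This proves (7).

By Lemma 4(ii), $W\le102\,\ell T^2$. So replacing the factor $c$ in front of the expectation by $\gamma$ adds at most $102\,\delta$:
$$
k_{c(h)}(h,a)+\gamma\,\mathbb E_{ha}W(h')\le W(h)+116\,\delta.
$$
Sum this along the trajectory of $\tilde\Pi$ with discount $\gamma$. Lemma 3 gives $k_\gamma\le1.01\,k_{c(h)}$ and $W(h)\le2.02\,D_\gamma(h)$. By Lemma 4(iv),
$$
C_\gamma(h)-V^{\tilde\Pi}_\gamma(h)\le1.01\big(2.02\,D_\gamma(h)+116\,\delta T\big)\le3D_\gamma(h)+120\,\delta T.
$$
Subtracting $D_\gamma(h)=C_\gamma(h)-V_\gamma(h)$ proves the first claim, since $\delta T=\ell^2T^3$.

For the second claim, (5) gives $|v_\gamma-V_\gamma|\le\delta+|\hat D_\gamma-D_\gamma|$. By (6) and Lemma 3, this is at most $0.03\,D_\gamma+4\delta$. ∎

**Discussion.** In Theorem 1, an approximation error is amplified by $(1-\gamma)^{-2}$ in the unnormalized loss. In Theorem 7 the depth is amplified by $2$. Powers of the horizon multiply only the rounding error $\eta$, whose reduction costs logarithmically many bits, and a term of second order in $\ell$.

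## 5 Extreme Aggregation for All Horizons

Theorem 7 holds for all refinements of $\phi_I$. Maps for different intervals can therefore be combined by taking their product.

**Theorem 8 (Extreme $\phi$ for all $\gamma$).** *Let $0<\varepsilon\le1$. For every environment $P$ and every distribution $\mu$ on histories, there is a map $\phi$ with*
$$
\ln|\mathcal S|=O\Big(\frac{A\ln H}{\sqrt\varepsilon}\,\ln\frac H\varepsilon\Big)
$$
*such that, for every $B$ and every choice of optimal surrogate policies:*

*(i) $\sum_h\mu(h)L_\gamma(h)\le\varepsilon$ for every $\gamma\in\Gamma$.*

*(ii) For every $h$, the loss $L_\gamma(h)$ is bounded by a step function of $\gamma$ whose average over each octave $[1-2u,1-u]$, $u=2^{-2},\dots,2^{-m}$, is at most $\varepsilon$.*

*(iii) $L_\gamma(h)\le\sqrt\varepsilon$ for every $h$ and every $\gamma\in\Gamma$.*

*The same bounds hold for the value error $(1-\gamma)|v_\gamma(\phi(h))-V_\gamma(h)|$. The implied constant is absolute.*

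**Proof.** Let $n:=\lceil1000/\sqrt\varepsilon\rceil$ and $F(x):=\sum_h\mu(h)V_x(h)$. The function $F$ is convex, and $\omega_F=\sum_h\mu(h)\omega_h$. We partition each octave by adaptive bisection, in the manner of [BS67].

*The intervals.* Cut $[1-2u,1-u]$ into $n$ equal initial intervals. Keep bisecting any interval $I$, of length $\ell$, for which
$$
\ell\,\omega_F(I)>\frac1{n^2u}.\tag{8}
$$
All extended intervals lie in $[0,1-u/2]$. So $T\le2/u$, and all slopes lie in $[0,4/u^2]$. Among intervals of the same length, each point belongs to at most $201$ of the extensions $(\alpha,\beta]$. Hence
$$
\sum_{I\text{ of length }\ell}\omega_F(I)\le\frac{804}{u^2},\tag{9}
$$
and the same holds for every $\omega_h$.

By (8) and (9), fewer than $804\,n2^{-j}$ intervals of length $2^{-j}u/n$ are bisected. The process thus ends with at most $1609\,n$ intervals, each of length at least $u/(1608\,n^2)$.

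*The map.* Let $\phi$ be the product of the maps $\phi_I$ over all final intervals of all $m-1$ octaves. By (4),
$$
\ln|\mathcal S|\le(m-1)\cdot1609\,n\cdot8A\ln(1608\,n^2H),
$$
which has the stated order.

*The loss.* Let $I$ be a final interval containing $\gamma$. We have $1-\gamma\le2u$ and $\ell\le u/n$. Theorem 7 and Lemma 4(ii) give
$$
L_\gamma(h)\le204\,u\,\ell\,\omega_h(I)+1920/n^2,\tag{10}
$$
and likewise for the value error.

(i) Average (10) over $\mu$. Since (8) fails for $I$, the result is at most $2124/n^2\le\varepsilon$.

(ii) If $I_0$ is the initial interval containing $I$, then $\ell\,\omega_h(I)\le(u/n)\,\omega_h(I_0)$. Average over the $n$ initial intervals and use (9). The result is at most $(204\cdot804+1920)/n^2\le\varepsilon$.

(iii) Insert $\omega_h(I)\le4/u^2$ in (10). The result is at most $816/n+1920/n^2\le\sqrt\varepsilon$. ∎

Taking $\mu$ to be the distribution of the first percept makes (i) the usual notion of $\varepsilon$-optimality from the start. The bounds in [Hut14] hold from every history. Part (iii), applied with $\varepsilon^2$, gives that stronger guarantee with
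$$
\ln|\mathcal S|=O\big(A\varepsilon^{-1}\ln H\,\ln(H/\varepsilon)\big).\tag{11}
$$

**Open Problem 9 (All $h$ and all $\gamma$).** *Can $L_\gamma(h)\le\varepsilon$ be achieved for all $h$ and all $\gamma\in\Gamma$ with $\ln|\mathcal S|\le A\varepsilon^{-1/2}\,\mathrm{polylog}(H/\varepsilon)$?*

Bound (2) has the desired dependence on $\varepsilon$, and (11) has the desired dependence on $H$. We have not obtained both together. One could adapt the intervals to the current history, but this discards cursors, which breaks the proof of Lemma 5.

## 6 Lower Bound

Both factors $\varepsilon^{-1/2}$ and $\ln H$ in Theorem 8(i) are necessary. This remains true for a favorable choice of $B$, and for any other way of selecting actions from the state and the discount factor.

**Theorem 10 (Lower bound).** *Let $\varepsilon\le1/640$. For all $A\ge2$ and $H=2^m\ge4$, there is an environment with the following property. Suppose that for each $\gamma\in\Gamma$, some policy of the form $\pi_\gamma(\phi(h))$ has expected normalized loss at most $\varepsilon$ from the first percept. Then*
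$$
\ln|\mathcal S|\ \ge\ \frac{(m-1)\ln A}{400\sqrt\varepsilon}.
$$

**Proof.** Let $K:=\lfloor(640\varepsilon)^{-1/2}\rfloor\ge1/(51\sqrt\varepsilon)$. Divide $[0.5,0.7]$ into $K$ cells $[y_i-\Delta,y_i+\Delta]$, where $\Delta=1/(10K)$.

*The environment.* The first observation is an array $X=(X_{ji})$ of independent uniformly random actions, indexed by $0\le j\le m-2$ and $1\le i\le K$. The agent responds with an action $a$. Call the subsequent reward that is discounted by $\gamma^t$ the reward of step $t$.

Window $j$ starts at step $t_j:=2^{j+1}-1$ and has two halves of $2^j$ steps each. Just before it, the environment draws $i$ uniformly and displays a threshold
$$
\tau_j=\begin{cases}y_i\pm\Delta\ \text{ with a fair random sign}&\text{if }a=X_{ji},\\ y_i&\text{otherwise.}\end{cases}
$$
The agent's next action selects one of two options:

- reward $\tau_j$ throughout the first half of the window, or
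- reward $1$ throughout the second half.

All other rewards are $0$, and all other actions have no effect. With $z_j:=\gamma^{2^j}$, we obtain
$$
(1-\gamma)Q_\gamma(X,a)=\sum_j\gamma^{t_j}(1-z_j)\,\mathbb E\max\{\tau_j,z_j\}.\tag{12}
$$

*Each entry of $X$ is the best action for some discount factor.* Fix $(j,i)$ and choose $\gamma$ with $z_j=y_i$. Then $\gamma\ge\frac12$ and $1-\gamma\ge(1-y_i)2^{-j}\ge1/H$, so $\gamma\in\Gamma$.

Later windows $j'$ have $z_{j'}\le y_i^2<0.5$, and earlier ones have $z_{j'}\ge\sqrt{y_i}>0.7$. So $\tau\mapsto\max\{\tau,z_{j'}\}$ is affine on every cell of every window, except on cell $i$ of window $j$. Where it is affine, the random sign has no effect on the expectation. On the exceptional cell, the sign adds $\Delta/2$. By (12), action $X_{ji}$ therefore beats every other action by
$$
\gamma^{t_j}(1-y_i)\frac{\Delta}{2K}\ \ge\ \frac{y_i^2(1-y_i)}{20K^2}\ \ge\ \frac1{160K^2}\ \ge\ 4\varepsilon.
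$$

*Counting.* It follows that the first state $s_1$ predicts each $X_{ji}$ with error probability at most $\frac14$. By Fano's inequality [CT06], the conditional entropy of $X_{ji}$ given $s_1$ is at most
$$
0.563+\tfrac14\ln(A-1)\le\tfrac56\ln A.
$$
The entries of $X$ are independent, so the mutual information between $X$ and $s_1$ is at least $\frac16(m-1)K\ln A$. It is also at most $\ln|\mathcal S|$. ∎

**Discussion.** For one discount factor, the number of states is polynomial in $1/\varepsilon$. For a whole interval, even $[\frac12,\frac34]$ with two actions, it is exponential in $\varepsilon^{-1/2}$. Moreover, no bound independent of the environment can cover all $\gamma<1$.

## 7 Raw States versus Histories

Suppose $P$ is itself an MDP whose raw state is the last observation. Then $Q_\gamma(h,\cdot)$ depends only on the raw state. So do the extreme maps of [Hut14] and [MH21b, Thm. 10], all their products over discount factors, and the map behind (2). The next theorem shows that no map of this kind comes close to Theorem 8.

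**Theorem 11 (Memory is necessary).** *For every $H=2^m$ with $m\ge12$, there is a finite MDP with $A=8m$ actions and the following property. Require $L_\gamma(h)\le\frac13$ for all $h$, all $\gamma\in\Gamma$, all $B$ and all optimal surrogate policies. Then:*

*(i) Every map of the raw state that meets the requirement has at least $2^{\sqrt{H/m}/16}-1$ states.*

*(ii) Some map of the history meets it with $\exp(O(m^3))$ states.*

The idea is that an agent which cannot tell which prizes are in stock keeps returning for one that is missing.

**Proof.** Part (ii) is Theorem 8(iii) with $\varepsilon=\frac19$. For (i), let $K=2^b$ be the largest power of two with $64mK^2<H$. Then $K\ge2$, $K\ge\sqrt{H/m}/16$ and $b+1\le m$.

*Prizes.* For $j=1,\dots,K$, put $y_j:=\frac12+\frac j{4K}$. Prize $j$ is a chain of $H/4+1$ raw states. It pays $1-y_j^2$ for $H/4$ steps, and then $1-(1-y_j)^2$ forever. These are the payoffs of the quadratic scoring rule [Bri50], and both are at least $\frac7{16}$. With $z=\gamma^{H/4}$, the normalized value of the prize is
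$$
U_j(\gamma)=1-z(1-z)-(z-y_j)^2.
$$
Let $\gamma_i:=y_i^{4/H}$, which lies in $[1-\frac4H,1-\frac1H]$. Then $\gamma_i^{b+1}\ge1-4m/H>1-1/(16K^2)$. Since $U_i\le1$ and $|y_i-y_j|\ge1/(4K)$,
$$
\gamma_i^{b+1}U_i(\gamma_i)>U_j(\gamma_i)\qquad\text{for all }j\ne i.\tag{13}
$$

*The tree.* There is a raw state $(\nu,X)$ for each node $\nu$ of a complete binary tree with leaves $1,\dots,K$, and each nonempty stock $X\subseteq\{1,\dots,K\}$. There is also an absorbing sink. Rewards in the tree and in the sink are $0$.

Every action contains a move bit. At an inner node, this bit selects a child and leaves $X$ unchanged. At leaf $(j,X)$, bit $0$ returns to $(\mathrm{root},X)$. Bit $1$ enters prize $j$ if $j\in X$, and the sink otherwise. Every raw state is a possible initial state.

*Labels.* Give each tree node and each prize state its own label in $\{0,1\}^{2m}$. This is possible because there are fewer than $H^2$ of them. The state $(\nu,X)$ carries the label of $\nu$.

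Besides its move bit, an action names one of the $2m$ label positions and a value for it. This makes $8m$ actions. An action is *legal* if the named value is correct for the current label. Legal actions behave as described above. Illegal ones pay $0$ and lead to the sink.

From any tree state, a prize can be reached within $2(b+1)$ steps. So at each $\gamma_i$, every raw state other than the sink has normalized optimal value at least $(\frac{63}{64})^2\frac7{16}>\frac13$. In particular, a lifted policy that takes an illegal action violates the requirement.

Now let $\phi$ be a map of the raw state that meets the requirement.

*Step 1: $\phi$ separates different labels, and isolates the sink.* Suppose a labelled raw state $o$ shares an aggregated state $s$ with $o'$, where $o'$ is the sink or has a different label. Concentrate $B(\cdot|sa)$ on $o'$ for all $a$, and use discount $\gamma_1$.

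If $o'$ is the sink, all actions are optimal at $s$, including one that is illegal at $o$. Otherwise take an optimal action at $s$. It must be legal at $o'$. All actions legal at $o'$ with the same move bit are then optimal too. One of them names a position where the two labels differ, and is illegal at $o$. Both cases contradict the requirement.

*Step 2: $\phi$ separates all roots.* Suppose $(\mathrm{root},X)$ and $(\mathrm{root},Y)$ share the state $s_0$, and let $i\in Y\setminus X$. Use discount $\gamma=\gamma_i$.

By Step 1, an aggregated state contains at most one raw state with stock $Y$, and at most one with stock $X$. Concentrate $B$ on the former if it exists, and otherwise on the latter if it exists. Elsewhere choose $B$ arbitrarily.

By Step 1, the prize states and the sink are not aggregated with anything. So the surrogate contains an exact copy of the prizes, the sink and the tree with stock $Y$. Hence
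$$
(1-\gamma)\,v_\gamma(s_0)\ge\gamma^{b+1}U_i(\gamma).
$$
Consider a leaf $(j,X)$ with $j\in X$, so that $j\ne i$. Its aggregated state is represented by $(j,X)$ or by $(j,Y)$. In both cases a legal return leads to $s_0$, and every other action leads to prize $j$ or to the sink. By (13), returning is strictly better.

Started at $(\mathrm{root},X)$, the lifted policy therefore declines every prize that is in stock. It never receives a reward, so its loss exceeds $\frac13$. This contradiction shows that the $2^K-1$ roots lie in distinct aggregated states. ∎

## 8 Discussion

**Summary.** Every history-based problem has one aggregation whose surrogate MDPs solve it approximately for all horizons from $2$ to $H$. For a fixed action set and a given start distribution, we determined the logarithm of the required size up to one logarithmic factor. The size is quasi-polynomial in the horizon and exponential in $\varepsilon^{-1/2}$. For a single discount factor, the known extreme maps ignore the past whenever the environment is Markov. For many discount factors, using the past gives a nearly exponential saving.

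**Outlook.** The following questions remain.

- For the guarantee from every history and at every discount factor, with polylogarithmic dependence on $H$, the exponent of $1/\varepsilon$ lies between $\frac12$ and $1$ (Open Problem 9).
- Theorems 8 and 10 differ by a factor of order $A\ln(H/\varepsilon)/\ln A$. In particular, we do not know whether polynomially many states in $H$ suffice for fixed $A$ and $\varepsilon$.
- Theorem 11 uses $O(\log H)$ actions. Does the separation hold with two?
- Like the earlier extreme maps, ours is defined from optimal values, so Theorem 8 is an existence result. Theorem 11 shows that a method for learning such a map must search among maps with memory.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $A$, $H=2^m$, $\Gamma$ | number of actions, largest horizon, range $[\frac12,1-\frac1H]$ |
| $h$, $h'$, $\mathbb E_{ha}$ | history, successor history, expectation over the successor |
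| $V_x$, $Q_x$ | optimal values of the environment at discount $x$ |
| $\phi$, $\mathcal S$, $B$, $p$ | map, its states, dispersion probability, surrogate MDP |
| $v_x$, $q_x$ | optimal values of the surrogate at discount $x$ |
| $\tilde\Pi$, $L_\gamma$ | lifted optimal surrogate policy and its normalized loss |
| $I$, $\ell$, $\rho$, $[\alpha,\beta]$ | interval, its length, margin $100\ell$, extended interval |
| $T$, $\eta$, $\delta$ | $1/(1-\beta)$, $\ell^2T$, $\ell^2T^2$ |
| $C_x$, $D_x$, $k_x$ | chord, depth, cost |
| $\omega_F(I)$ | increase of the slope of $F$ over $[\alpha,\beta]$ |
| $c(h)$, $D(h)$, $G(h,a)$ | cursor position, depth at the cursor, gap at the cursor |
| $d$, $\xi$ | distance travelled by the cursor in one step, and $d/\rho$ |
| $R$, $W$ | the cursor's remaining travel to $\gamma$, and the potential |
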